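# Differentially Private Families of E-Values: The Price of a Confidence Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence set built from e-values needs one e-value for every candidate parameter, and all of them must share one privacy budget. We determine how much evidence this costs under pure differential privacy. We give a mechanism that releases an arbitrary family of e-values, each using the entire budget, with a loss in log-evidence proportional to the description length of the family. Conversely, we prove that the information a private release reveals is subtracted from its evidence. For every family containing a two-sided count, the optimal loss is thus a rate–distortion value, up to absolute constant factors and an additive logarithm. We then find sharp rates for confidence sets among all private procedures. A single test comes within $O(\log n)$ of its optimal private e-power, but a confidence interval for a bounded mean loses $\Theta(n^{1/3})$. A confidence region in a continuous $d$-dimensional exponential family loses $\Theta(n^{d/(2d+3)})$ whenever the privacy constraint binds.

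## 1 Introduction

E-values are often reported in families. Given an e-value $E_\theta$ for each candidate parameter $\theta$, the sets $\{\theta:E_\theta<1/\alpha\}$ are confidence sets at every level. The curve $\theta\mapsto E_\theta$ also supports decisions chosen after seeing the data (Grünwald, 2023). When the data are sensitive, the whole curve must be private.

Csillag and Mesquita (2025) privatize one e-value with biased multiplicative noise. To obtain a confidence interval, they discretize the parameter and divide the budget among $k$ grid points. Under pure privacy this requires log-sensitivity below $\varepsilon/k$, which caps the e-power at $n\varepsilon/k$. For a single simple null, in contrast, Jacobsen et al. (2026) identify the optimal private growth rate and attain it up to $O(\log n)$.

We ask how close one release can come to this optimum for every null at once. The budget need not be divided, but there is a different cost. To report many e-values, a release must describe the sample, and this description is paid for in evidence. The cost is polynomial in $n$ even for a Gaussian mean.

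**Our contributions**

- We give a mechanism that privatizes any family of e-values of log-sensitivity $\varepsilon$, finite or infinite, with total budget $\varepsilon$ (Theorem 3.1).
- We prove an inequality between evidence and information that holds for every private mechanism (Theorem 3.2). Together, these results characterize the optimal privatization error in finite samples, for every family containing a two-sided count (Theorem 3.3).
- We show that the minimax loss of e-power is $\Theta(n^{1/3})$ for confidence intervals for a bounded mean (Theorem 4.2).
- We show that it is $\Theta(n^{d/(2d+3)})$ for confidence regions in continuous exponential families in which privacy binds. This lower bound holds even for mechanisms that know the true parameter (Theorem 4.4).

**Related work.** The closest work is that of Jacobsen et al. (2026), who build on the clipped likelihood ratios of Huber (1965) and Canonne et al. (2019). They treat one pair of distributions and name composite hypotheses and confidence sequences as next steps. Our Theorem 3.2 refines their coupling argument by retaining an information term. Kuang et al. (2026) privatize selected members of a finite family under Gaussian privacy, using composition. Saha and Ramdas (2026) study locally private and bounded e-values. Private confidence sets at a fixed level are studied by Karwa and Vadhan (2018) and Chen et al. (2026), among others.

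Our mechanism starts from the exponential mechanism (McSherry and Talwar, 2007), whose connection with rate–distortion theory was noted by Mir (2012). Its abstention step recalls propose-test-release (Dwork and Lei, 2009), and private error certificates appear in Donhauser et al. (2023). The smoothness of ridge functions behind Theorem 4.4 also governs approximation by zonotopes (Bourgain et al., 1989; Matoušek, 1996). Our codebook adapts the entropy method used in the latter paper.

## 2 Background

### 2.1 Differential privacy

A dataset is $D=(x_1,\dots,x_n)\in\mathcal X^n$, where $\mathcal X$ is a standard Borel space. We write $d_H$ for the Hamming distance.

**Definition 2.1** (Dwork et al., 2006). A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\mathbb P[\mathcal M(D)\in A]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in A]$ for all events $A$ whenever $d_H(D,D')=1$.

A positive statistic has *log-sensitivity at most $\varepsilon$* if its logarithm is $\varepsilon$-Lipschitz for $d_H$. We write $Pf=\int f\,dP$, and $I(\cdot\,;\cdot)$ for mutual information in nats. Released families are jointly measurable in the index and the output, and suprema over indices are assumed measurable.

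### 2.2 E-values

Let $\mathcal P$ be a set of distributions on $\mathcal X$. An *e-value* for $\mathcal P$ is a nonnegative, possibly randomized statistic $E$ with expectation at most one under $P^n$ for every $P\in\mathcal P$. Its *e-power* against $Q$ is $\mathbb E_{Q^n}\log E$. Define

$$R(Q,\mathcal P)=\sup\{Qf:\ \sup f-\inf f\le\varepsilon,\ \ Pe^f\le1\text{ for all }P\in\mathcal P\}.\tag{1}$$

**Definition 2.2.** A function $f$ feasible in (1) is *extremal* for $(Q,\mathcal P)$ if, for some $P\in\mathcal P$, the measure $e^fP$ has mass one and there is a coupling $X\sim Q$, $\tilde X\sim e^fP$ with $f(X)-f(\tilde X)=\varepsilon$ whenever $X\ne\tilde X$.

An extremal $f$ attains the supremum. Indeed, any feasible $f'$ satisfies $Q(f'-f)\le\mathbb E(f'-f)(\tilde X)\le\log Pe^{f'}\le0$.

**Proposition 2.3** (Jacobsen et al., 2026, Section 2). *Let $P$ and $Q$ be mutually absolutely continuous. There is $c\in[-\varepsilon,0]$ such that the function $f$ obtained by clipping $\log(dQ/dP)$ to $[c,c+\varepsilon]$ satisfies $Pe^f=1$. Every $\varepsilon$-DP e-value for $\{P\}$ has e-power at most $nQf$, and one has e-power at least $nQf-O(\log n)$.*

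This $f$ is extremal under the maximal coupling. The measure $Q$ exceeds $e^fP$ only where $f=c+\varepsilon$, and falls below it only where $f=c$.

## 3 Differentially Private Families of E-Values

We first construct the mechanism and then show that its cost is necessary. All proofs are in Appendix A.

### 3.1 Releasing a family

Let $(E_\theta)_{\theta\in\Theta}$ be positive statistics of log-sensitivity at most $\varepsilon$. A *privatization* is an $\varepsilon$-DP release $(E^{\rm DP}_\theta)_{\theta\in\Theta}$ with $\mathbb E\,E^{\rm DP}_\theta(D)\le E_\theta(D)$ for every fixed $D$ and $\theta$. This is the property that biased multiplicative noise provides for one statistic. It makes $E^{\rm DP}_\theta$ valid for every null for which $E_\theta$ is valid.

Call $y\in\mathbb R^\Theta$ a *profile*. Fix a data-independent distribution $\pi$ over profiles, and put

$$r_y(D)=\sup_\theta|\log E_\theta(D)-y_\theta|,\qquad \Phi(D)=-\log\int e^{-r_y(D)/8}\,\pi(dy).$$

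We assume $\Phi$ is finite. It acts as a description length, since for every atom $y$ of $\pi$,

$$\Phi(D)\le\log\frac1{\pi(\{y\})}+\frac{r_y(D)}8.\tag{2}$$

We also allow a side release $\mathcal S$, which is any $(\varepsilon/2)$-DP mechanism with $M$ possible outputs. Taking $M=1$ omits it. Set

$$\beta=\frac1{1+n\varepsilon},\qquad B=5\log\frac{1+n\varepsilon}{\min(\varepsilon,1)}.$$

The mechanism has three steps.

1. **Propose.** Draw $Y$ with density $e^{\Phi(D)-r_y(D)/8}$ with respect to $\pi$. Using fresh randomness, let $Z=\mathcal S(D)$ and $K=r_Y(D)+\Phi(D)+\xi$, where $\xi\sim\mathrm{Laplace}(0,5)$. Let $\nu_D(y,k,z)$ be the joint density of $(Y,K,Z)$ with respect to $\pi\otimes\text{Lebesgue}\otimes\text{counting}$.
2. **Thin.** Publish $(Y,K,Z)$ with probability
$$(1-\beta)\min\Big\{1,\ \frac{e^{K+B-r_Y(D)}}{\nu_D(Y,K,Z)}\Big\}.$$
Otherwise publish $\bot$.
3. **Report.** Set $E^{\rm DP}_\theta=\frac1{4M}\exp(Y_\theta-K-|K|-B)$. On $\bot$, set $E^{\rm DP}_\theta=\frac12\inf_{D'}E_\theta(D')$.

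The tails of the proposal are too heavy to give valid e-values. Thinning steepens them to $e^{-r_y(D)}$. This uses no additional budget, because the minimum of two functions of log-sensitivity $\varepsilon$ has log-sensitivity $\varepsilon$.

**Theorem 3.1** (Thinned exponential mechanism). *This mechanism is $\varepsilon$-DP. For every dataset $D$, it outputs $\bot$ with probability at most $3\beta/2$, and*

$$\mathbb E\sup_\theta\frac{E^{\rm DP}_\theta}{E_\theta(D)}\le1,\qquad \mathbb E\sup_\theta\Big|\log\frac{E^{\rm DP}_\theta}{E_\theta(D)}\Big|\le26\,\Phi(D)+B+\log M+8.$$

For example, for $k$ e-values, the uniform distribution on the rounded profiles gives $\Phi\le k\log(n\varepsilon+2)+1$. Structured families admit much shorter descriptions.

### 3.2 Information costs evidence

**Theorem 3.2** (Evidence–information inequality). *Let $X,\tilde X$ be random datasets, and let $g$ be $\varepsilon$-Lipschitz with $g(X)-g(\tilde X)=\varepsilon\,d_H(X,\tilde X)$ almost surely. Let $\mathcal M$ be $\varepsilon$-DP and $Y=\mathcal M(X)$. Suppose that a function $E\ge0$ satisfies*

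$$\mathbb E\big[E(\mathcal M(\tilde X))\,e^{-g(\tilde X)}\big]\le1.\tag{3}$$

*Then $L=\mathbb E[g(X)-\log E(Y)]$ satisfies*

$$I(X;Y\mid\tilde X)\le L,\qquad \mathbb E|g(X)-\log E(Y)|\le L+1.$$

Suppose $f$ is extremal for $(Q,\mathcal P)$. Take $g=\sum_if(x_i)$ and couple the records independently as in Definition 2.2. Then (3) holds for every private e-value for $\mathcal P$, so

$$\mathbb E_{Q^n}\log E+I(X;Y\mid\tilde X)\le nR(Q,\mathcal P).\tag{4}$$

Here $Y$ is the entire release. Information published to test one null therefore reduces the evidence available against another.

For $X\sim Q^n$, define the optimal privatization error and the rate–distortion value by

$$\Delta_n=\inf_{\text{privatizations}}\mathbb E\sup_\theta\Big|\log\frac{E^{\rm DP}_\theta}{E_\theta(X)}\Big|,\qquad \Lambda_n=\inf_Y\big\{I(X;Y)+\mathbb E\,r_Y(X)\big\}.$$

The second infimum is over all random profiles jointly distributed with $X$. It involves neither privacy nor validity.

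Let $N_A$ be the number of records in a set $A$. A family *contains a two-sided count* if it contains positive multiples of $e^{\varepsilon N_A}$ and $e^{-\varepsilon N_A}$ for some $A$ with $0<Q(A)<1$. These are the statistics that Proposition 2.3 prescribes for a proportion when clipping is active.

**Theorem 3.3** (Characterization). *For every family of log-sensitivity at most $\varepsilon$ that contains a two-sided count,*

$$\tfrac13\Lambda_n\le\Delta_n\le26\Lambda_n+B+8.$$

*The upper bound holds without the count.*

## 4 Applications

We now optimize over all private procedures, whether or not they privatize a given family. For nulls $(\mathcal P_\theta)_{\theta\in\Theta}$ and a set $\mathcal Q$ of alternatives, define

$$\mathcal L_n=\inf\ \sup_{Q\in\mathcal Q,\ \theta\in\Theta}\big\{nR(Q,\mathcal P_\theta)-\mathbb E_{Q^n}\log E_\theta\big\}.$$

The infimum is over $\varepsilon$-DP releases $(E_\theta)_{\theta\in\Theta}$ in which each $E_\theta$ is an e-value for $\mathcal P_\theta$. Extremal functions exist in both applications, so (4) shows that every term in the supremum is nonnegative. In this section $n\to\infty$, and constants may depend on $\varepsilon$ and the model.

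### 4.1 Private e-confidence intervals for a bounded mean

Let $\mathcal P_\theta$ consist of the distributions on $[0,1]$ with mean $\theta$. This is the setting of Waudby-Smith and Ramdas (2024) and of the private intervals of Csillag and Mesquita (2025). The optimal statistic is a capped bet. Put $\gamma=e^\varepsilon-1$ and $\tau_\kappa(x)=\min\{\log(1+\kappa x),\varepsilon\}$.

**Proposition 4.1.** *If $Q$ has mean greater than $\theta>0$, then $\tau_\kappa-\log(1+\kappa\theta)$ is extremal for $(Q,\mathcal P_\theta)$ for some $\kappa\in(0,\gamma/\theta]$. For any atomless $Q$, this function is extremal, with $\tilde X=X\mathbf 1\{X<\gamma/\kappa\}$, whenever $\kappa,\theta>0$ satisfy*

$$\int_{x<\gamma/\kappa}\frac{x}{1+\kappa x}\,Q(dx)=\frac\theta{1+\kappa\theta}.\tag{5}$$

Smaller means are handled by the reflection $x\mapsto1-x$. If $Q$ has mean $\theta$, then $f=0$ is extremal.

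**Theorem 4.2.** *Let $\Theta=[a,1-a]$ with $0<a\le e^{-\varepsilon}/32$, and let $\mathcal Q$ contain all distributions on $[0,1]$. Then $\mathcal L_n\asymp n^{1/3}$.*

Accuracy alone does not explain this rate. After rounding the data to multiples of $1/n$, the tree mechanism (Dwork et al., 2010) estimates all cumulative counts within $\operatorname{polylog}n$. It therefore does the same for all the sums $\sum_i\tau_\kappa(x_i)$ with $\kappa\le\gamma/a$. The polynomial loss appears only when these sums must serve as valid evidence.

### 4.2 Private e-confidence regions in exponential families

**Assumption 4.3.** The distributions $P_\theta$ have Lebesgue densities $p_\theta(x)=e^{\langle\theta,x\rangle-\mathsf A(\theta)}p(x)$ on an open convex set $U\subseteq\mathbb R^d$, where $p$ is continuous and positive. The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. For some $C$, we have $p_\theta(x)\le Ce^{-|x|/C}$ for all $\theta\in\Theta$ and $x\in U$.

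Say that *privacy binds at $\theta^\star$* if, for some $\theta\in\Theta$, the oscillation of $\langle\theta^\star-\theta,x\rangle$ over $x\in U$ exceeds $\varepsilon$. This holds at every $\theta^\star$ if $U$ is unbounded, as for a Gaussian mean.

**Theorem 4.4.** *Under Assumption 4.3, let $\mathcal P_\theta=\{P_\theta\}$ and $\mathcal Q=\{P_\theta:\theta\in\Theta\}$. If privacy binds at some $\theta^\star\in\Theta$, then*

$$\mathcal L_n\asymp n^{d/(2d+3)},$$

*and the lower bound already holds for $\mathcal Q=\{P_{\theta^\star}\}$. If privacy binds nowhere, then $\mathcal L_n=O(\log n)$.*

A univariate Gaussian mean thus costs order $n^{1/5}$. Without privacy, all likelihood ratios are functions of the sample mean. Clipping gives each of them a kink, and the kinks move with $\theta$. A nearly optimal release must describe the sample near every kink.

Both upper bounds remain valid with a side release having $M=n^{O(1)}$ outputs. The mechanism can therefore also publish any suitably discretized $(\varepsilon/2)$-DP fixed-level confidence region, replacing it by $\Theta$ on $\bot$. This is useful for nulls close to the truth, where the total evidence is small.

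## 5 Conclusion

Under pure differential privacy, every member of a family of e-values can use the full budget, at an additive cost governed by the information needed to describe the family. We determined the order of this cost for bounded means and continuous exponential families. Our results concern a fixed sample size, and we make no claim that the mechanism is computationally efficient. Efficient implementations and the leading constants remain open.

## References

- Bourgain, J., Lindenstrauss, J., and Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Math.*
- Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.*
- Canonne, C., Kamath, G., McMillan, A., Smith, A., and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.
- Chen, Y.-W., Cho, Y. H., and Awan, J. (2026). Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389.
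- Csillag, D. and Mesquita, D. (2025). Differentially private e-values. arXiv:2510.18654.
- Donhauser, K. et al. (2023). Certified private data release for sparse Lipschitz functions. arXiv:2302.09680.
- Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.
- Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.
- Grünwald, P. (2023). The e-posterior. *Phil. Trans. R. Soc. A*.
- Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.*
- Jacobsen, B., Gonzalez, T., Brown, G., Fawaz, K., and Ramdas, A. (2026). Optimal rates for differentially private hypothesis testing with e-values. arXiv:2605.28952.
- Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. *ITCS*.
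- Kuang, Q., Gang, B., and Xia, Y. (2026). Gaussian differentially private e-values: construction, threshold calibration, and multiple testing. arXiv:2605.29388.
- Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.*
- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Mir, D. (2012). Information-theoretic foundations of differential privacy. *FPS*.
- Saha, A. and Ramdas, A. (2026). Optimal e-variables under constraints. arXiv:2604.21680.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

## A Proofs from the main text

### A.1 Proof of Theorem 3.1

**Privacy.** Profiles with $r_y=\infty$ are never drawn. Every other $r_y$ is $\varepsilon$-Lipschitz, so $\Phi$ is $(\varepsilon/8)$-Lipschitz. The three factors of $\nu_D$ have log-sensitivities at most $\varepsilon/4$, $9\varepsilon/40$ and $\varepsilon/2$, which sum to less than $\varepsilon$. Published triples have density

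$$(1-\beta)\min\{\nu_D(y,k,z),\ e^{k+B-r_y(D)}\},\tag{6}$$

which therefore changes by a factor at most $e^\varepsilon$ between neighbors.

Since $\nu_D\le e^{\Phi(D)}$, the second entry of the minimum is smaller only if $\xi<-B$. This event has probability $\frac12e^{-B/5}=\frac12\beta\min(\varepsilon,1)$. Thus, for every $D$,

$$\beta\le\mathbb P(\bot)\le\beta\big(1+\tfrac12\min(\varepsilon,1)\big).$$

So $\mathbb P(\bot)$ is at most $3\beta/2$ and also changes by a factor at most $e^\varepsilon$. Step 3 is post-processing.

**Validity.** On a published triple,

$$\sup_\theta E^{\rm DP}_\theta/E_\theta(D)\le e^{r_y(D)-k-|k|-B}/(4M).$$

Integrating against (6) gives at most $M\int e^{-|k|}dk/(4M)=1/2$. On $\bot$ the supremum is at most $1/2$.

**Error.** On a published triple the error is at most $r_Y(D)+2K_++B+\log(4M)$. This bound is nonnegative, so we may take its expectation under the proposal. The relative entropy of the law of $Y$ with respect to $\pi$ is $\Phi-\mathbb Er_Y/8\ge0$. Hence $\mathbb Er_Y\le8\Phi$ and $\mathbb EK_+\le9\Phi+5/2$.

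On $\bot$ the error is at most $n\varepsilon+\log2$, which contributes at most $3/2$. The total is at most $26\Phi+B+\log M+5+\log4+3/2$. ∎

### A.2 Proof of Theorem 3.2

Let $\mu_D$ be the density of $\mathcal M(D)$ with respect to the output law at one fixed dataset. It lies in $[e^{-n\varepsilon},e^{n\varepsilon}]$. Group privacy and the assumption on $g$ give, almost surely and for almost every $y$,

$$e^{-g(X)}\mu_X(y)\le e^{-g(\tilde X)}\mu_{\tilde X}(y).\tag{7}$$

Let $\bar\mu(y\mid\tilde X)=\mathbb E[\mu_X(y)\mid\tilde X]$ be the conditional density of $Y$ given $\tilde X$. By (3), the variable

$$W=\frac{E(Y)\,e^{-g(\tilde X)}\mu_{\tilde X}(Y)}{\bar\mu(Y\mid\tilde X)}$$

has expectation at most one. We may assume $L<\infty$. Jensen's inequality and (7) give

$$0\ge\mathbb E\log W\ge\mathbb E[\log E(Y)-g(X)]+\mathbb E\log\frac{\mu_X(Y)}{\bar\mu(Y\mid\tilde X)}=-L+I(X;Y\mid\tilde X).$$

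Now put $T=\log E(Y)-g(X)$. Multiplying (7) by $E(y)$ and integrating gives $\mathbb Ee^T\le1$. Since $T_+\le e^{T-1}$, we obtain $\mathbb E|T|=L+2\mathbb ET_+\le L+1$. ∎

### A.3 Proof of Theorem 3.3

Given a random profile $Y$, let $\pi$ be its law. The Gibbs variational inequality, applied conditionally on $X$, gives $\mathbb E\Phi(X)\le I(X;Y)+\mathbb Er_Y(X)/8$. Theorem 3.1 yields the upper bound.

Conversely, take a privatization with error $\Delta<\infty$, and let $Y=(\log E^{\rm DP}_\theta)_\theta$. Let $J=\{i:X_i\in A\}$. Form $\tilde X$ by replacing each record in $A$ with a fresh draw from $Q(\cdot\mid A^c)$. Then $\tilde X$ is independent of $(J,X_J)$.

Apply Theorem 3.2 with $e^g$ the member of the family proportional to $e^{\varepsilon N_A}$. Condition (3) holds by the definition of a privatization. Hence

$$\Delta\ge I(X;Y\mid\tilde X)\ge I(J,X_J;Y\mid\tilde X)\ge I(J,X_J;Y).$$

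Next form $\tilde X'$ by replacing each record outside $A$ with a fresh draw from $Q(\cdot\mid A)$. The other count gives

$$\Delta\ge I(X;Y\mid\tilde X')\ge I(X;Y\mid\tilde X',J)=I(X;Y\mid J,X_J).$$

The equality holds because, given $J$, the dataset $\tilde X'$ consists of $X_J$ and draws independent of $(X,Y)$. Adding the two bounds gives $I(X;Y)\le2\Delta$. Since $\mathbb Er_Y(X)=\Delta$, we conclude that $\Lambda_n\le3\Delta$. ∎

### A.4 Proofs of Proposition 4.1 and Theorem 4.2

**Proof of Proposition 4.1.** The function $\kappa\mapsto Q\tau_\kappa-\log(1+\kappa\theta)$ vanishes at $0$, has positive right derivative there, and is negative beyond $\gamma/\theta$. Let $\kappa$ be a maximizer and put $b=\gamma/\kappa$. The one-sided derivatives give

$$\int_{x<b}\frac{x\,dQ}{1+\kappa x}\le\frac\theta{1+\kappa\theta}\le\int_{x\le b}\frac{x\,dQ}{1+\kappa x}.$$

Move to $0$ all the mass above $b$ and a suitable part of the atom at $b$. This gives a distribution $\tilde Q$ on $[0,b]$ with $\int\frac{x}{1+\kappa x}d\tilde Q=\frac\theta{1+\kappa\theta}$. For atomless $Q$, condition (5) gives the same identity directly.

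The measure $P=\frac{1+\kappa\theta}{1+\kappa x}\tilde Q$ then has mass one and mean $\theta$. The function $f=\tau_\kappa-\log(1+\kappa\theta)$ satisfies $e^f\le\frac{1+\kappa x}{1+\kappa\theta}$, with equality for $x\le b$. So $f$ is feasible and $e^fP=\tilde Q$. Each move lowers $f$ by exactly $\varepsilon$. ∎

**Upper bound in Theorem 4.2.** Apply Theorem 3.1 to the statistics $\exp\sum_i\tau_\kappa(x_i)$ and $\exp\sum_i\tau_\kappa(1-x_i)$, for $\kappa\in[0,\gamma/a]$. Their logarithms, divided by $n$, are concave $1$-Lipschitz functions of $\kappa$ that vanish at $0$.

Such functions on a fixed interval have a $\delta$-net in the uniform norm with log-cardinality $O(\delta^{-1/2})$ (Bronshtein, 1976). Take $\delta=n^{-2/3}$, and let $\pi$ be uniform on pairs of net elements scaled by $n$. Then (2) gives $\Phi(D)=O(n^{1/3})$ for every $D$.

Divide the two kinds of released statistics by $(1+\kappa\theta)^n$ and $(1+\kappa(1-\theta))^n$, respectively. Each is then an e-value for $\mathcal P_\theta$. Let $E_\theta$ be their average over both kinds and over a grid of $\kappa$ with mesh $1/n$. Averaging costs $O(\log n)$, and rounding the optimal $\kappa$ costs $O(1)$. By Proposition 4.1, $\mathcal L_n=O(n^{1/3})$.

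**Lower bound in Theorem 4.2.** Fix a release $Y$ with worst-case loss $L<\infty$. Constants $C$ below depend only on $\varepsilon$.

Let $m=\lceil n^{1/3}\rceil$ and $h=1/(8m)$. Tile $[1/2,3/4]$ by the $m$ cells $[b_j-h,b_j+h]$. For $s\in\{\pm1\}^m$ and a constant $\delta\in(0,1/2]$ chosen later, let $Q_s$ have density

$$q_s(x)=1+\delta\sum_js_j\cos\big(\pi(x-b_j)/h\big)\,\mathbf 1\{|x-b_j|<h\}.$$

Let $Q_0$ be uniform, with $q_0=1$. The primitive of $q_s-1$ is bounded by $\delta h$.

*Step 1: the optimal caps.* Write $H_b=\tau_{\gamma/b}$ and $f_{b,\theta}=H_b-\log(1+\gamma\theta/b)$. For $b\in[1/8,1]$ define

$$G_s(b)=\int_0^b\frac{x\,q_s(x)}{1+\gamma x/b}\,dx,\qquad \frac1{\vartheta_s(b)}=\frac1{G_s(b)}-\frac\gamma b.$$

The last expression is positive, since $\gamma G_s(b)/b\le1-e^{-\varepsilon}$. By (5), $f_{b,\theta}$ is extremal for $(Q_s,\mathcal P_\theta)$ when $\theta=\vartheta_s(b)$. The preceding proof also shows that $\vartheta_s(b)\le b$. For $b\in[1/4,3/4]$ we have $\vartheta_0(b)\ge G_0(b)\ge e^{-\varepsilon}/32$, so $\vartheta_0(b)\in\Theta$.

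Differentiation and Jensen's inequality give, almost everywhere,

$$G_s'(b)\ge\tfrac12be^{-\varepsilon}+\gamma b^{-2}G_s(b)^2,\qquad\text{hence}\qquad(1/\vartheta_s)'\le-e^{-\varepsilon}/16.$$

Integration by parts gives $|G_s-G_0|\le C\delta h$, and thus $|1/\vartheta_s-1/\vartheta_0|\le C\delta h$. Fix $b\in[1/2,3/4]$ and $\theta=\vartheta_0(b)$. For large $n$, there is therefore $b'$ with $\vartheta_s(b')=\theta$ and $|b'-b|\le C\delta h$.

*Step 2: the release estimates the capped sums.* The difference $f_{b',\theta}-f_{b,\theta}$ is bounded by $C\delta h$. Its $Q_s$-mean is at most $C\delta^2h^2$ in absolute value, because the derivative of $u\mapsto Q_sf_{u,\theta}$ is $C$-Lipschitz and vanishes at $b'$. Applying Theorem 3.2 to $f_{b',\theta}$ gives

$$\mathbb E_s\Big|\log E_\theta+n\log(1+\gamma\theta/b)-\sum_iH_b(X_i)\Big|\le L+1+C(\delta^2nh^2+\sqrt n\,h).\tag{8}$$

The estimate in (8) does not depend on $s$.

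*Step 3: the release reveals $s$.* Let $\psi_j=H_{b_j-h}-2H_{b_j}+H_{b_j+h}$. It vanishes to the right of cell $j$. To the left of the cell it is a second difference of a smooth function, so it and its derivative are $O(h^2)$. On the cell, Taylor expansion gives

$$\psi_j(x)=-\omega_j(h-|x-b_j|)+O(h^2),\qquad\omega_j=(1-e^{-\varepsilon})/b_j.$$

Integrating by parts to the left of the cell, we obtain

$$Q_0\psi_j-Q_s\psi_j=4\pi^{-2}\omega_j\delta h^2s_j+O(h^3),\qquad Q_s\psi_j^2=O(h^3).$$

Recall that $nh^3=O(1)$. Second differences of the estimates in (8) therefore give statistics $T_j(Y)$ with

$$\mathbb E_s\big|T_j-4\pi^{-2}\omega_j\delta nh^2s_j\big|\le C(L+1+\delta^2nh^2+\sqrt n\,h).$$

Here $nh^2\asymp n^{1/3}$ and $\sqrt n\,h\asymp n^{1/6}$. Choose $\delta$ small, and then $c>0$ small. If $L\le cn^{1/3}$ and $n$ is large, Markov's inequality shows that $\operatorname{sign}T_j=s_j$ with probability at least $3/4$. For uniformly random $s$, Fano's inequality then gives $I(s;Y)\ge\sum_jI(s_j;Y)\ge m/8$.

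*Step 4: this information costs evidence.* At $b=1/4$, the value $\theta=\vartheta_s(b)$ is the same for all $s$. The function $f_{1/4,\theta}$ is extremal for every $Q_s$, with $\tilde X_i=X_i\mathbf 1\{X_i<1/4\}$. The dataset $\tilde X$ is independent of $s$. Theorem 3.2, applied to the mixture over $s$, gives

$$L\ge I(X;Y\mid\tilde X)\ge I(s;Y\mid\tilde X)\ge I(s;Y).$$

Thus $L\ge\min\{cn^{1/3},m/8\}$. ∎

### A.5 Upper bounds in Theorem 4.4

Put $N=n^{d/(2d+3)}$, and define the real number $J$ by $2^{Jd}=N$. Let $\Theta_n\subset\Theta$ be a $1/n$-net of size $O(n^d)$. Differentiating $p_\theta$ and using Assumption 4.3 gives

$$\int(1+|x|)\,|p_\theta-p_{\theta'}|\,dx\le C|\theta-\theta'|.\tag{9}$$

**Reduction.** Let $f_{\theta',\theta}$ be the clipped log-likelihood ratio for the alternative $P_{\theta'}$ and the null $P_\theta$. Apply Theorem 3.1 to the family $\exp\sum_if_{\theta',\theta}(x_i)$, indexed by $\Theta_n\times\Theta$. Let $E_\theta$ be the average of the released values over $\theta'$. It is an e-value for $P_\theta$.

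Let $\theta^\star$ be the true parameter and $\theta'$ its nearest net point. By (9) and the optimality of $f_{\theta',\theta}$ under $P_{\theta'}$,

$$P_{\theta^\star}f_{\theta',\theta}\ge P_{\theta'}f_{\theta^\star,\theta}-C/n\ge R(P_{\theta^\star},\{P_\theta\})-2C/n.$$

The loss is therefore $O(\mathbb E\Phi(X)+\log n)$.

If privacy binds nowhere, then $U$ is bounded and no clipping is needed. Rounding $\sum_ix_i$ to $\mathbb Z^d$ determines the profile within $O(1)$, so $\Phi=O(\log n)$.

In general, write $\bar x=(x,-1)$ and $F(z)=\sum_i\langle z,\bar X_i\rangle_+$. Each $f_{\theta',\theta}$ has the form $c+\langle z_1,\bar x\rangle_+-\langle z_2,\bar x\rangle_+$, with $z_1,z_2$ uniformly bounded. By homogeneity and (2), it suffices to encode $F$ on each face of $[-1,1]^{d+1}$ with expected code length and expected uniform error $O(N)$. The codebook must not depend on $\theta^\star$.

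**Multiscale coefficients.** Fix a face. For $0\le j\le j_*=\lceil\log_2n\rceil$, let $I_j$ be multilinear interpolation on the grid of mesh $2^{1-j}$, and let $I_{-1}=0$. Put $F^\circ=F-\mathbb EF$. At each node $z$ of level $j$, let $\zeta_j(z)=(F^\circ-I_{j-1}F^\circ)(z)$. Then $I_{j_*}F^\circ=\sum_jI_j\zeta_j$.

Each $\zeta_j(z)$ is a centered sum of i.i.d. terms $\psi(X_i)$. Interpolation reproduces affine functions, so

$$|\psi(x)|\le C2^{-j}|\bar x|\,\mathbf 1\{|\langle z,\bar x\rangle|\le C2^{-j}|\bar x|\}.$$

For $z=(v,a)$ with $\|z\|_\infty=1$ and $\rho\ge1$, the set $\{|x|\le\rho,\ |\langle z,\bar x\rangle|\le\eta|\bar x|\}$ has volume at most $C\eta\rho^{d+1}$. Indeed, if $|v|\ge1/(2\rho)$, it lies in a slab of width $8\eta\rho^2$. Otherwise $|a|=1$, and the set is empty unless $\eta\rho\ge1/4$.

Summing over shells with the tail bound on $p_\theta$ gives $\mathbb E|\psi|^k\le C_k2^{-j(k+1)}$. Since $n2^{-j}\ge1/2$, Rosenthal's inequality yields

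$$\big(\mathbb E|\zeta_j(z)|^{d+1}\big)^{1/(d+1)}\le C\sqrt{n2^{-3j}}=CN2^{-3(j-J)/2}.$$

**The code.** Let $\delta_j=N2^{-|j-J|/2}$, and let $k_j(z)$ be the integer nearest to $\zeta_j(z)/\delta_j$. We have $|k_j(z)|\le2|\zeta_j(z)|/\delta_j$ and $|k_j(z)|\le|k_j(z)|^{d+1}$. Therefore

$$\mathbb E|k_j(z)|\le m_j:=\begin{cases}C4^{J-j},&j\le J,\\ C2^{-(d+1)(j-J)},&j>J.\end{cases}$$

A codeword consists of $\theta'\in\Theta_n$ and the integers $k_j(z)$. It decodes to $\mathbb E_{\theta'}F+\sum_j\delta_jI_jk_j$. Under the prior, let $\theta'$ be uniform and let the integers be independent, with probabilities $(1+2m_j)^{-1}\big(m_j/(1+m_j)\big)^{|k|}$.

One integer has expected code length at most $\log(1+2m_j)+m_j\log(1+1/m_j)$, and level $j$ has $O(N2^{(j-J)d})$ nodes. The total expected length is at most

$$O(\log n)+CN\sum_{j\le J}2^{-(J-j)d}(1+J-j)+CN\sum_{j>J}2^{-(j-J)}(1+j-J)=O(N).$$

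The error has three parts. Rounding contributes at most $\sum_j\delta_j=O(N)$. Replacing $\theta^\star$ by $\theta'$ contributes $O(1)$, by (9). Finally, $|F^\circ-I_{j_*}F^\circ|\le C2^{-j_*}\sum_i(|\bar X_i|+\mathbb E|\bar X_i|)$, which has expectation $O(1)$. All bounds are uniform in $\theta^\star$. ∎

### A.6 Lower bound in Theorem 4.4

The first lemma bounds the information needed to estimate sums of ridge functions. For $d=1$, the sphere is $\{\pm1\}$ with counting measure.

**Lemma A.1.** *Let $\Omega$ be a nonempty open subset of the unit sphere in $\mathbb R^d$. Let $X_1,\dots,X_m$ be i.i.d. uniform on the unit ball, and put $S(w,b)=\sum_i(b-\langle w,X_i\rangle)_+$. There are $c>0$ and $m_0$, depending only on $d$ and $\Omega$, such that for $m\ge m_0$, every random variable $Y$ and all estimates $\hat S(w,b)$ computed from $Y$ satisfy*

$$I(X;Y)+\int_\Omega\int_{-1/2}^{1/2}\mathbb E|\hat S(w,b)-S(w,b)|\,db\,dw\ \ge\ c\,m^{d/(2d+3)}.$$

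**Proof.** Call the double integral $\mathcal D$, and assume it is finite. Put $h=m^{-1/(2d+3)}$ and $\sigma=\sqrt{mh^3}=h^{-d}$. Let $\varphi$ be the $d$-th derivative of a nonzero smooth function supported in $(0,1)$.

*Test functions.* Take the intervals $[kh,(k+1)h]\subset[-1/2,1/2]$. Take also $\asymp h^{1-d}$ disjoint caps $\Omega_l\subset\Omega$ of radius $\eta h$ and centers $w_l$, where $\eta$ is a small constant. For each of the $\asymp\sigma$ pairs $j=(k,l)$, set

$$\psi_j(x)=\frac1{|\Omega_l|}\int_{\Omega_l}h\,\varphi\big(\langle w,x\rangle/h-k\big)\,dw,\qquad Z_j=\sum_i\big(\psi_j(X_i)-\mathbb E\psi_j\big).$$

On the ball, $\psi_j$ is $O(h)$ and is supported in a slab of width $O(h)$. It differs from $h\varphi(\langle w_l,x\rangle/h-k)$ by at most $\eta h\|\varphi'\|_\infty$. For small $\eta$, it therefore has size $\asymp h$ on a set of volume $\asymp h$. Since $|\mathbb E\psi_j|=O(h^2)$, it follows that

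$$\mathbb EZ_j^2\asymp\sigma^2,\qquad \mathbb EZ_j^4\le C(mh^5+m^2h^6)\le C\sigma^4.$$

Hölder's inequality gives $\mathbb E|Z_j|\ge c\sigma$.

*The estimates correlate with the $Z_j$.* Two integrations by parts give

$$h\varphi(u/h-k)=\int(b-u)_+\,h^{-1}\varphi''(b/h-k)\,db.$$

Up to a known constant, $Z_j$ is thus an integral of $S$ over $\Omega_l\times[kh,(k+1)h]$ against a weight of size $O(h^{-d})$. Define $\hat Z_j$ by substituting $\hat S$ for $S$. The regions are disjoint, so $\sum_j\mathbb E|\hat Z_j-Z_j|\le C\sigma\mathcal D$.

Let $s_j(Y)\in\{\pm1\}$ be the sign of $\hat Z_j$. Then $s_jZ_j\ge|Z_j|-2|\hat Z_j-Z_j|$, and so

$$\mathbb E\sum_js_j(Y)Z_j\ge c_1\sigma^2-C\sigma\mathcal D.\tag{10}$$

*Fixed signs do not.* Fix signs $s$ and put $\Psi=\sum_js_j\psi_j$. For each $w$ and $x$ at most one $k$ contributes, so $\|\Psi\|_\infty\le Ch^{2-d}$.

Write $\Psi(x)=\int G(w,\langle w,x\rangle)\,dw$, where $G(w,u)=|\Omega_l|^{-1}\sum_ks_{kl}h\varphi(u/h-k)$ for $w\in\Omega_l$, and $G=0$ off the caps. For smooth compactly supported $v$, the Fourier slice theorem, Cauchy–Schwarz and polar coordinates give

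$$\Big|\int\Psi v\Big|=C\Big|\iint\hat G(w,\xi)\,\overline{\hat v(\xi w)}\,d\xi\,dw\Big|\le C\|v\|_2\Big(\iint|\hat G(w,\xi)|^2|\xi|^{1-d}\,d\xi\,dw\Big)^{1/2}.$$

For $w\in\Omega_l$, the substitution $t=h\xi$ shows that the inner integral equals

$$|\Omega_l|^{-2}h^{d+2}\int|\hat\varphi(t)|^2|t|^{1-d}\Big|\sum_ks_{kl}e^{-ikt}\Big|^2dt.$$

The weight $|\hat\varphi(t)|^2|t|^{1-d}$ is bounded and decays rapidly. By Parseval's identity on each period, the last integral is $O(1/h)$. Since $|\Omega_l|\asymp h^{d-1}$, duality gives $\|\Psi\|_2^2\le Ch^{3-d}$. Therefore $\operatorname{Var}\sum_js_jZ_j\le C_2\sigma^3$.

Take $\lambda=c_1/(2C_2\sigma)$. Then $\lambda\|\Psi\|_\infty=O(h^2)$. For large $m$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives

$$\log\mathbb Ee^{\lambda\sum_js_jZ_j}\le C_2\lambda^2\sigma^3\qquad\text{for every fixed }s.$$

*Conclusion.* The Donsker–Varadhan inequality, used as in Xu and Raginsky (2017), and (10) yield

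$$I(X;Y)\ge\lambda(c_1\sigma^2-C\sigma\mathcal D)-C_2\lambda^2\sigma^3=\frac{c_1^2}{4C_2}\sigma-C'\mathcal D.\qquad∎$$

Now let privacy bind at $\theta^\star$, and put $Q=P_{\theta^\star}$. Let $f_\theta$ be the clipped log-likelihood ratio against $P_\theta$, with window $[c_\theta,c_\theta+\varepsilon]$. The second lemma shows that the kinks of these functions sweep out an open set of hyperplanes.

**Lemma A.2.** *There are a closed ball $V\subset U$ with center $x_0$ and radius $\rho$, a nonempty open subset $\Omega$ of the sphere, a point $\theta_0\in\Theta$ and $t_0>0$ with the following properties.*

1. *The density of $Q-e^{f_{\theta_0}}P_{\theta_0}$ is bounded below on $V$ by a positive constant.*
2. *For $w\in\Omega$ and $|b'|\le1/2$, one can measurably choose $\theta\in\Theta$ and $t\ge t_0$ such that*
$$f_\theta(x_0+\rho x)=c_\theta+\varepsilon-t\rho\,(b'-\langle w,x\rangle)_+\qquad\text{for all }|x|\le1.$$

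**Proof.** For $\theta=\theta^\star-tw$ with $|w|=1$, write $u=\langle w,x\rangle$. The log-likelihood ratio is $tu$ plus a constant. Hence, for some $b=b(t,w)$,

$$f_\theta=c_\theta+\varepsilon-\min\{\varepsilon,\ t(b-u)_+\}.\tag{11}$$

The normalization $P_\theta e^{f_\theta}=1$ is equivalent to

$$\mathbb E_Q\big(e^{t(b-u)-\varepsilon}-1\big)_+=\mathbb E_Q\big(1-e^{-t(u-b)}\big)_+.\tag{12}$$

Let $\ell(w)$ be the oscillation of $u$ over $U$. It is lower semicontinuous in $w$. Suppose that $t\ell(w)>\varepsilon$. Then for every $b$ at least one side of (12) is positive. The left side increases in $b$ and the right side decreases, each strictly where it is positive. Both are jointly continuous by dominated convergence. So the root $b(t,w)$ is unique and continuous. Both sides are positive at the root, so it lies in the interior of the range of $u$.

By lower semicontinuity, there is an interior point $\theta^\star-t_1w_1$ of $\Theta$ with $t_1\ell(w_1)>\varepsilon$. Put $t_c=\varepsilon/\ell(w_1)\ge0$. We claim that $b(\cdot,w_1)$ is not constant on $(t_c,t_1]$. Suppose it equals $b$ throughout, and let $t\downarrow t_c$.

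- If $t_c>0$, the left side of (12) is at most $e^{t\ell(w_1)-\varepsilon}-1\to0$, while the right side has a positive limit.
- If $t_c=0$, the left side is at most $(t/\varepsilon)^2\,\mathbb E_Q[(b-u)^2e^{t(b-u)}]=O(t^2)$, while the right side is asymptotic to $t\,\mathbb E_Q(u-b)_+$.

Both cases contradict (12).

Choose $t',t''\in(t_c,t_1]$ and $x_0\in U$ with $b(t',w_1)<\langle w_1,x_0\rangle<b(t'',w_1)$. Put $\theta_0=\theta^\star-t'w_1$ and $t_0=\min(t',t'')$. Take $\rho<\varepsilon/(2t_1)$ and a neighborhood $\Omega$ of $w_1$ so small that $V\subset U$ and

$$b(t',w)<\langle w,x\rangle<b(t'',w)\qquad\text{for all }x\in V,\ w\in\Omega.$$

Shrinking $\Omega$, we may also assume that $\theta^\star-tw\in\Theta$ and $t\ell(w)>\varepsilon$ for all $w\in\Omega$ and all $t$ between $t'$ and $t''$.

On $V$, the density in part 1 equals $p_{\theta^\star}(x)\big(1-e^{-t'(\langle w_1,x\rangle-b(t',w_1))}\big)$, which is continuous and positive.

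For part 2, the intermediate value theorem gives a smallest $t$ between $t'$ and $t''$ with $b(t,w)=\langle w,x_0\rangle+\rho b'$. This choice is measurable. On $V$ we have $t(b-u)\le\frac32t_1\rho<\varepsilon$, so (11) has the stated form. ∎

**Completion of the proof.** Let $Y$ be a release whose loss under $Q$ is at most $L<\infty$ for every $\theta$. Couple $X_i\sim Q$ and $\tilde X_i\sim e^{f_{\theta_0}}P_{\theta_0}$ maximally and independently over $i$, with $X_i$ and $\tilde X_i$ conditionally independent when they differ.

By Lemma A.2(1), the law of $X_i$ on the disagreement event has a component proportional to the uniform distribution on $V$. Let $\mathcal H$ be the set of indices at which this component is used. Then $|\mathcal H|\sim\mathrm{Binomial}(n,p_0)$ for a constant $p_0>0$.

Let $W=(\tilde X,\mathcal H,X_{\mathcal H^c})$. Given $W$, the points $(X_i-x_0)/\rho$ with $i\in\mathcal H$ are i.i.d. uniform on the unit ball. The chain rule and Theorem 3.2 at $\theta_0$ give

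$$I(X_{\mathcal H};Y\mid W)\le I(X,\mathcal H;Y\mid\tilde X)=I(X;Y\mid\tilde X)\le L.$$

For $(w,b')$, take $\theta$ and $t$ from Lemma A.2(2), and set

$$\hat S(w,b')=\frac1{t\rho}\Big(\sum_{i\notin\mathcal H}f_\theta(X_i)+|\mathcal H|(c_\theta+\varepsilon)-\log E_\theta\Big).$$

This is a function of $(Y,W)$. It differs from the ridge sum $S(w,b')$ of the rescaled points in $\mathcal H$ by $\big(\sum_if_\theta(X_i)-\log E_\theta\big)/(t\rho)$. By Theorem 3.2 at $\theta$, its expected absolute error is at most $(L+1)/(t_0\rho)$.

Apply Lemma A.1 conditionally on $W$ and take expectations. For large $n$,

$$L+C(L+1)\ \ge\ c\,\mathbb E\big[|\mathcal H|^{d/(2d+3)}\mathbf 1\{|\mathcal H|\ge m_0\}\big]\ \ge\ c'\,n^{d/(2d+3)}.\qquad∎$$
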